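# Phase-Averaged Passivity of Nonlinear Static AC Loads: Global Stability outside an Exceptional Set of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based plug-and-play control of AC microgrids requires every static load to have a monotone current–voltage relation, which many ZIP and exponential loads lack. We show that, on average over the phase of the supply, a load is passive exactly when its active power $P$ does not decrease with voltage. We then study balanced networks with dynamic lines, voltage-source generation units and Lipschitz loads with $dP/dV\ge 2gV$, $g>0$. Outside an exceptional set of supply frequencies, such a network has a unique, globally exponentially stable equilibrium. For given loads and network size, this set has measure $O(1/C)$, where $C$ is the smallest capacitance at a load. The bound is uniform over all topologies and line parameters, including arbitrarily small resistances. The order $1/C$ is attained for non-passive loads, whereas a load with $dP/dV<0$ can be unstable at every frequency. Finally, under a random frequency dither, an explicit local capacitance condition gives global mean-square stability of the load voltages, up to an explicit ripple, on networks of any size. The results are informative when the load admittances are small compared with the capacitive susceptances.

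## 1. Introduction

In an AC microgrid, *distributed generation units* (DGUs) and loads are connected and removed without central planning. Stability guarantees should therefore depend as little as possible on the lines. Passivity gives such guarantees, provided that the uncontrolled loads are passive too.

Strehle et al. (2020) derived two inequalities for the strict passivity of ZIP and exponential loads. They state that the symmetrized Jacobian of the load current has positive trace and positive determinant. The first is mild. The second excludes every exponential load with active-power exponent $n_P\le1$, and it confines loads with a constant-power part to sufficiently high voltages. The authors asked whether necessary and sufficient conditions could enlarge this operating area.

Later work on AC grids (i) keeps monotonicity as a hypothesis (Jiang, 2026), (ii) charges each load with the least eigenvalue of its symmetrized Jacobian, to be compensated elsewhere (Ru et al., 2026), or (iii) uses frequency-dependent multipliers on the linearized model (Gorbunov et al., 2026; Hallinan and Lestas, 2026). In DC grids, local capacitors stabilize constant-power loads on unknown topologies, but the capacitance required grows with the $L/R$ ratio of the lines (Belk et al., 2016; Cavanagh et al., 2018). We know of no global result for non-passive AC loads that is uniform as the line losses vanish.

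In this paper, we obtain such a result from the trace inequality alone. An oscillation of the network is usually not locked to the phase of the supply, so it meets the stabilizing and destabilizing directions of a load in turn. The mean power that it loses is the flux of the load current through a circle in the voltage plane. By the divergence theorem, this flux is positive at every amplitude if $P$ increases with voltage, whatever the reactive power does.

Several classical ideas lie behind this argument. Phase averages of a nonlinearity are two-input describing functions (Gelb and Vander Velde, 1968) and underlie dither (Zames and Shneydor, 1976). The trace decides which linear systems can be stabilized by noise (Arnold et al., 1983). Linearized AC devices couple mirror frequencies (Rygg et al., 2016), and the resulting resonances of constant-power loads are studied in arXiv:2612.22909. In plasmas, a pump with random phase weakens resonances of this kind (Thomson and Karush, 1974).

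In summary, the contributions are:

1. an exact characterization of phase-averaged passivity at all amplitudes (Lemma 1);
2. global exponential stability outside a frequency set whose measure is bounded independently of the line parameters (Theorem 1), with an explicit small-signal version (Proposition 1);
3. a local, size-independent condition for global mean-square stability up to a ripple under frequency dither (Theorem 2);
4. examples showing that neither the sign condition on $dP/dV$ nor the exceptional set can be removed (Propositions 2 and 3).

## 2. Problem Formulation

We consider a balanced microgrid with $\pi$-model lines. Three-phase signals are written as complex space vectors in the stationary frame, with $j^2=-1$. With the incidence matrix $B$, each non-DGU node $i$ and each line $m$ obey

$$
C_i\dot V_i=-\sum_m B_{im}I_m-I_{L,i}(V_i),\qquad
L_m\dot I_m=-R_mI_m+\sum_i B_{im}V_i . \tag{1}
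$$

Here $C_i$ is the total capacitance at node $i$, and $I_{L,i}=0$ if the node has no load. A load with active and reactive powers $P$ and $Q$ draws the current (Strehle et al., 2020, Lemma 1)

$$
I_L(V)=\frac{P(|V|)-jQ(|V|)}{|V|^2}\,V,\qquad I_L(0)=0. \tag{2}
$$

In particular, $I_L(e^{j\varphi}V)=e^{j\varphi}I_L(V)$.

### 2.1 Preliminaries

**Assumption 1.** All $C_i$, $L_m$ and $R_m$ are positive, and every node is joined to a DGU by a path.

**Assumption 2.** DGU $i$ imposes the voltage $V_i=E_ie^{j\theta(t)}$, with a constant reference $E_i\in\mathbb C$ and a common phase $\theta$. Output filters, if present, count as part of the network.

Let $N$ be the number of lines plus the number of non-DGU nodes. In the state $x=(\sqrt{C_i}V_i,\sqrt{L_m}I_m)\in\mathbb C^N$, system (1) reads

$$
\dot x=Ax-\Pi^{\mathsf T}F(\Pi x)+ue^{j\theta}. \tag{3}
$$

The matrix $\Pi$ selects the load nodes, $F_i(z)=I_{L,i}(z/\sqrt{C_i})/\sqrt{C_i}$, and $u$ collects the references. The stored energy is $\|x\|^2/2$. The form

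$$
q(x):=-2\operatorname{Re}\langle Ax,x\rangle=2\sum_mR_m|I_m|^2
$$

is nonnegative, so $\|e^{At}\|\le1$ for $t\ge0$.

Moreover, $A$ is Hurwitz. An eigenvector with imaginary eigenvalue would have zero line currents, hence equal voltages at the ends of each line, and would vanish by Assumption 1. Section 4 uses only these two properties of $A$, and the fact that $A$ does not depend on $\theta$ or $\dot\theta$.

### 2.2 Voltage and Frequency Stability

For $\theta=\omega t$, the *dq* state $xe^{-j\theta}$ obeys an autonomous equation. Its equilibria $x^*$ solve

$$
(j\omega-A)x^*+\Pi^{\mathsf T}F(\Pi x^*)=u. \tag{4}
$$

We call $x^*$ *globally exponentially stable* if there are $c,\lambda>0$ such that all solutions satisfy

$$
\|x(t)-x^*e^{j\omega t}\|\le ce^{-\lambda t}\|x(0)-x^*\| .
$$

All voltages then approach sinusoids of frequency $\omega$.

For fixed resistances, sufficiently small Lipschitz loads preserve stability by the small-gain theorem. That margin vanishes with the resistances. We seek bounds that do not.

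## 3. Modeling of Nonlinear Static AC Loads

### 3.1 ZIP and Exponential Loads

**Definition 1.** A load is *admissible with constants* $\Lambda,g>0$ if

$$
|I_L(V)-I_L(V')|\le\Lambda|V-V'|\quad\text{for all }V,V'\in\mathbb C,
$$

and $P(r)-gr^2$ is nondecreasing on $[0,\infty)$.

Since $gr^2\le P(r)\le\Lambda r^2$, we have $g\le\Lambda$.

Where (2) is differentiable, at $V=re^{j\phi}$, it gives $dI_L=\alpha\,dV+\beta\,d\overline V$ with

$$
\alpha=\frac{P'-jQ'}{2r},\qquad \beta=\Big(\alpha-\frac{P-jQ}{r^2}\Big)e^{2j\phi}. \tag{5}
$$

This Jacobian has norm $|\alpha|+|\beta|$, and its symmetric part has the eigenvalues $\operatorname{Re}\alpha\pm|\beta|$. The two inequalities of Strehle et al. (2020, Proposition 2) express

$$
\operatorname{Re}\alpha>0,\qquad(\operatorname{Re}\alpha)^2>|\beta|^2. \tag{6}
$$

Admissibility asks for a uniform version of the first only.

Suppose that $P,Q$ are $C^1$ on a range $[V_{\min},V_{\max}]\subset(0,\infty)$, and are extended continuously as constant admittances below and above it. The load is then admissible whenever $P(V_{\min})>0$ and $P'>0$ on the range. This covers, **with any reactive-power parameters**,

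- ZIP loads $P=Y_Pr^2+I_Pr+P_P$ with nonnegative coefficients and $Y_P+I_P>0$;
- exponential loads $P=P_0(r/V_0)^{n_P}$ with $P_0,n_P>0$.

A ZIP load with $Y_P>0$ needs no upper tier. By (5), it is admissible with

$$
g=Y_P,\qquad \Lambda=|Y_P+jY_Q|+\frac{|I_P+jI_Q|}{V_{\min}}+\frac{|P_P+jP_Q|}{V_{\min}^2}. \tag{7}
$$

**Remark 1.** A jump between the tiers is not covered. A steep continuous drop of power at low voltage is covered, with a larger $\Lambda$.

### 3.2 Phase-Averaged Passivity

**Lemma 1.** *Let the load current (2) be Lipschitz. For all $V^*,z\in\mathbb C$,*

$$
\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Big[\bar z\big(I_L(V^*e^{j\varphi}+z)-I_L(V^*e^{j\varphi})\big)\Big]d\varphi
=\frac1{2\pi}\iint_{|W-V^*|\le|z|}\frac{P'(|W|)}{|W|}\,d^2W . \tag{8}
$$

*For $g\ge0$, the left side is at least $g|z|^2$ for all $V^*,z$ if and only if $P(r)-gr^2$ is nondecreasing.*

*Proof.* Put $\zeta=ze^{-j\varphi}$. By rotational symmetry, the integrand on the left equals $\operatorname{Re}[\bar\zeta(I_L(V^*+\zeta)-I_L(V^*))]$. The term with $I_L(V^*)$ has mean zero. The integral of the other term is the outward flux of $I_L$ through the circle $|W-V^*|=|z|$.

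The field $I_L$ has radial component $P(r)/r$ and angular component $-Q(r)/r$. Its divergence is therefore $P'(r)/r$ almost everywhere, and the divergence theorem for Lipschitz fields gives (8).

If $P'\ge2gr$ almost everywhere, the right side is at least $g|z|^2$. The converse follows from the Lebesgue differentiation theorem, since $P$ is locally Lipschitz. ∎

From now on, all loads are admissible, and $\kappa,\mu$ are numbers such that

$$
\frac{\Lambda_i}{g_i}\le\kappa,\qquad\frac{\Lambda_i^2}{g_iC_i}\le\mu\qquad\text{at every load node.} \tag{9}
$$

The rate $\mu$ has unit $\mathrm s^{-1}$. With $\ell_i=\Lambda_i/C_i$ and $\gamma_i=g_i/C_i$, we have $\gamma_i\le\ell_i\le\ell_i^2/\gamma_i\le\mu$. We write $|v|_\gamma^2=\sum_i\gamma_i|v_i|^2$.

**Lemma 2.** *Equation (4) has a solution for every $\omega$ and $u$.*

*Proof.* Replace $F_i(z)$ by $\tau F_i(z)+(1-\tau)\gamma_iz$ with $\tau\in[0,1]$. Every solution then satisfies

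$$
(j\omega-A+\Pi^{\mathsf T}\operatorname{diag}(y)\Pi)x=u
$$

for some $y$ in the compact set $\{\operatorname{Re}y_i\ge\gamma_i,\ |y_i|\le\ell_i\}$.

This matrix is invertible. For a kernel vector $x$, the real part of the inner product with $x$ gives $\Pi x=0$, and then $x=0$ because $A$ is Hurwitz. The solutions are thus bounded uniformly in $\tau$. At $\tau=0$ the equation is linear and invertible, so homotopy invariance of the Brouwer degree yields a solution at $\tau=1$. ∎

Given an equilibrium, put $v^*=\Pi x^*$ and

$$
f_i(z,\varphi)=F_i(v_i^*e^{j\varphi}+z)-F_i(v_i^*e^{j\varphi}),\qquad w_i(z,\varphi)=\operatorname{Re}[\bar zf_i(z,\varphi)].
$$

Rotational symmetry gives $w_i(z,\varphi+\varphi')=w_i(ze^{-j\varphi},\varphi')$. The Lipschitz bound and Lemma 1 give

$$
|w_i(z,\varphi)-w_i(z',\varphi)|\le\ell_i|z-z'|(|z|+|z'|),\qquad
\frac1{2\pi}\int_0^{2\pi}w_i(z,\varphi)\,d\varphi\ge\gamma_i|z|^2. \tag{10}
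$$

For $f=(f_i)$ and $w=\sum_iw_i$, (9) and the Cauchy–Schwarz inequality yield

$$
\begin{gathered}
\|f(v,\varphi)\|\le\sqrt\mu\,|v|_\gamma,\qquad |v|_\gamma\le\sqrt\mu\,\|v\|,\\
|w(v,\varphi)-w(v',\varphi)|\le\sqrt\mu\,\|v-v'\|\,(|v|_\gamma+|v'|_\gamma).
\end{gathered}\tag{11}
$$

## 4. Stability with Non-Passive Loads

### 4.1 Constant Frequency

We need to replace the phase average in (10) by a time average, uniformly over all networks of a given size. The first lemma shows that a free response cannot concentrate in a short pulse unless the lines dissipate energy. It is a dissipative variant of Turán's estimate for exponential sums.

**Lemma 3.** *Let $\xi(t)=e^{At}\xi(0)$ and $\hat D=\int_0^Tq(\xi)\,dt$. Every coordinate $z$ of $\xi$ satisfies*

$$
\max_{[0,T]}|z|^2\le c_N\Big(\frac1T\int_0^T|z|^2dt+\hat D\Big),\qquad c_N=4^{N+1}N^2.
$$

*Proof.* Take times $t_k=t_0+kh\in[0,T]$, $k=0,\dots,N$. Let $e^{Ah}=UH$ be the polar decomposition, with $U$ unitary and $0\preceq H\preceq1$. Since $(1-H)^2\preceq1-H^2$,

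$$
\|\xi(t_{k+1})-U\xi(t_k)\|^2\le\|\xi(t_k)\|^2-\|\xi(t_{k+1})\|^2 .
$$

The right sides sum to at most $\hat D$. Hence $\|\xi(t_k)-U^k\xi(t_0)\|\le(N\hat D)^{1/2}$.

The coefficients $p_k$ of the characteristic polynomial of $U$ satisfy $|p_0|=|p_N|=1$ and $\sum|p_k|\le2^N$. By the Cayley–Hamilton theorem, $|\sum_kp_kz(t_k)|\le2^N(N\hat D)^{1/2}$. For $k_0\in\{0,N\}$ this gives

$$
|z(t_{k_0})|^2\le2\cdot4^N\Big(\sum_{k\ne k_0}|z(t_k)|^2+N\hat D\Big).
$$

Given $t$, choose $t_0=t$ if $t\le T/2$, and $t_N=t$ otherwise. Then average over $0<h<T/(2N)$. Each of the $N$ terms in the sum has mean at most $(2N/T)\int_0^T|z|^2dt$. ∎

The second lemma shows that few frequencies can correlate with a nonlinear function of a free response. Let $\Psi$ be the set of real 2-Lipschitz functions $\psi$ on the closed unit disc with $\psi(0)=0$. Write $\psi^\circ(z)$ for the mean of $\psi(ze^{j\varphi})$ over $\varphi$.

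**Lemma 4.** *For $N\ge1$ and $0<\delta\le1$ there is a constant $K_1(N,\delta)$ with the following property. Let $\mathcal V\subset C([0,T],\mathbb C)$ be a subspace of dimension at most $N$. There is a closed set of measure at most $K_1/T$ such that, for every real $\omega$ outside it,*

$$
\Big|\int_0^T\big[\psi(z(t)e^{-j\omega t})-\psi^\circ(z(t))\big]dt\Big|\le\delta T \tag{12}
$$

*for all $\psi\in\Psi$ and all $z\in\mathcal V$ with $\max|z|\le1$.*

*Proof.* By the Arzelà–Ascoli and Weierstrass theorems, there is a finite family of polynomials in $z,\bar z$ that approximates each $\psi\in\Psi$ uniformly within $\delta/8$. We may assume that they are bounded by 3 on the disc. The family, and a bound $d\ge1$ on its degrees, depend only on $\delta$.

The unit ball of $\mathcal V$ in the maximum norm contains a $\delta/16$-net of at most $(1+32/\delta)^{2N}$ points. Replace first $z$ by a net point $\tilde z$, and then $\psi$ by a polynomial $p$ of the family. This changes the integrand in (12) by at most $\delta/2$. The new integrand has the form

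$$
\sum_{0<|k|\le d}p_k(\tilde z(t))e^{-jk\omega t},\qquad|p_k|\le3 .
$$

By Plancherel's theorem, $G_k(\omega)=\int_0^Tp_k(\tilde z(t))e^{-jk\omega t}dt$ satisfies $\int_{\mathbb R}|G_k|^2d\omega\le18\pi T$. The closed set where $|G_k|\ge\delta T/(4d)$ therefore has measure at most $288\pi d^2/(\delta^2T)$.

Take the union of these sets over $k$, $p$ and $\tilde z$. Their number is bounded in terms of $N$ and $\delta$, and (12) holds outside the union. ∎

**Theorem 1.** *For all $N$ and $\kappa\ge1$ there is a constant $K(N,\kappa)$ with the following property. For every network with $N$ states that satisfies Assumptions 1 and 2, and every $\mu>0$, there is a closed set $\mathcal B\subset\mathbb R$ of Lebesgue measure*

$$
|\mathcal B|\le K(N,\kappa)\,\mu
$$

*such that, for $\theta=\omega t$ with $\omega\notin\mathcal B$, the microgrid has a unique and globally exponentially stable equilibrium. The same set $\mathcal B$ serves for all DGU references and for all placements of admissible loads satisfying (9).*

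*Proof.* Put $s=1/10$, $T=s/\mu$ and $\delta=1/(4\kappa Nc_N)$. Apply Lemma 4 to each of the $N$ spaces $\{t\mapsto(e^{At}\xi)_i:\xi\in\mathbb C^N\}$, and let $\mathcal B$ be the union of the resulting sets. Then $|\mathcal B|\le10NK_1(N,\delta)\mu$.

Fix $\omega\notin\mathcal B$ and an equilibrium $x^*$, which exists by Lemma 2. The error $e=x-x^*e^{j\theta}$ and its load part $v=\Pi e$ satisfy

$$
\dot e=Ae-\Pi^{\mathsf T}f(v,\theta),\qquad\frac d{dt}\|e\|^2=-q(e)-2w(v,\theta). \tag{13}
$$

Consider any time window of length $T$ and shift it to $[0,T]$, so that $\theta=\omega t+\varphi_0$. In the next two steps, integrals are over this window. Define

$$
\hat e=e^{At}e(0),\quad\hat v=\Pi\hat e,\quad a^2=\int|v|_\gamma^2,\quad\hat a^2=\int|\hat v|_\gamma^2,\quad\hat D=\int q(\hat e).
$$

*The free response.* Let $M_i=\max|\hat v_i|$. If $M_i>0$, the function $\psi(\zeta)=w_i(M_i\zeta,\varphi_0)/(\ell_iM_i^2)$ belongs to $\Psi$ by (10). Lemma 4, (10) and Lemma 3 give

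$$
\begin{aligned}
\int w_i(\hat v_i,\theta)&\ge\gamma_i\int|\hat v_i|^2-\delta T\ell_iM_i^2\\
&\ge(\gamma_i-\delta c_N\ell_i)\int|\hat v_i|^2-\delta c_N\ell_iT\hat D .
\end{aligned}
$$

The same holds if $M_i=0$. Summing over the loads, and using $\ell_i\le\kappa\gamma_i$ and $\ell_iT\le1$, we obtain

$$
\int w(\hat v,\theta)\ge\tfrac34\hat a^2-\tfrac14\hat D. \tag{14}
$$

*The true response.* The difference $\eta=e-\hat e$ solves $\dot\eta=A\eta-\Pi^{\mathsf T}f$ with $\eta(0)=0$. By (11),

$$
\|\eta(t)\|\le\int_0^t\|f\|\le\sqrt s\,a,\qquad
\int q(\eta)\le2\int\|\eta\|\,\|f\|\le\Big(\int\|f\|\Big)^2\le sa^2 .
$$

Using (11) again, together with $q(\hat e)\le2q(e)+2q(\eta)$, we find

$$
|\hat a-a|\le sa,\qquad\int|w(v,\theta)-w(\hat v,\theta)|\le s(2+s)a^2,\qquad\int q(e)\ge\tfrac12\hat D-sa^2 .
$$

Insert these bounds and (14) into (13). The terms in $\hat D$ cancel, which leaves

$$
\|e(T)\|^2-\|e(0)\|^2\le\Big[s+2s(2+s)-\tfrac32(1-s)^2\Big]a^2\le-\tfrac12a^2 .
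$$

*Exponential decay.* Summing over consecutive windows gives, for every $t_0$,

$$
\int_{t_0}^\infty\|f\|^2dt\le\mu\int_{t_0}^\infty|v|_\gamma^2dt\le2\mu\|e(t_0)\|^2 .
$$

Since $A$ is Hurwitz, there is a constant $c$, depending only on $A$ and $\mu$, such that both $\sup_{t\ge t_0}\|e(t)\|^2$ and $\int_{t_0}^\infty\|e\|^2dt$ are at most $c\|e(t_0)\|^2$. Hence

$$
(t-t_0)\|e(t)\|^2\le c\int_{t_0}^t\|e\|^2\le c^2\|e(t_0)\|^2 .
$$

Thus $\|e\|$ at least halves over each interval of length $4c^2$. This proves global exponential stability, and uniqueness follows. ∎

**Remark 2.** The theorem can also be read at a fixed frequency $\omega_0>0$. Replace all $(R_m,L_m)$ by $(R_m/\sigma,L_m/\sigma^2)$ with $\sigma\in[1,2]$. This multiplies $A$ by $\sigma$. After rescaling time, Theorem 1 applies unless $\omega_0/\sigma\in\mathcal B$. The exceptional values of $\sigma$ have measure at most $4K\mu/\omega_0$.

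The proof gives no useful numerical value of $K$. For local stability, the exceptional set and its size can be made explicit.

**Proposition 1.** *Let $\Sigma=\{\nu\in\mathbb R:\|(j\nu-A)^{-1}\|\ge1/(2\mu)\}$ and $\mathcal B_0=\{(\nu+\nu')/2:\nu,\nu'\in\Sigma\}$. If $\omega\notin\mathcal B_0$, every equilibrium near which the load currents are $C^1$ is locally exponentially stable. Moreover, $|\mathcal B_0|\le144\pi^2N^2\mu$.*

*Proof.* Write the Jacobian of $F_i$ as $z\mapsto\tilde\alpha_iz+\tilde\beta_i\bar z$. Then $\operatorname{Re}\tilde\alpha_i\ge\gamma_i$ and $|\tilde\alpha_i|,|\tilde\beta_i|\le\ell_i$. Multiply all $\tilde\beta_i$ by $\tau\in[0,1]$. For $\tau=0$, the *dq* linearization is dissipative and, as in Lemma 2, has no imaginary eigenvalue.

If it is not Hurwitz for $\tau=1$, it therefore has an imaginary eigenvalue $j\sigma$ for some $\tau$. This gives vectors $p^+,p^-$, not both zero, with

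$$
(j(\omega\pm\sigma)-A)p^\pm=-\Pi^{\mathsf T}\big(\tilde\alpha\,\Pi p^\pm+\tau\tilde\beta\,\overline{\Pi p^\mp}\big).
$$

The real part of the inner product with $p^\pm$ yields $|\Pi p^\pm|_\gamma\le\sqrt\mu\|p^\mp\|$. So if one vector vanished, the other would too. The same estimate bounds the norm of the right side by $2\mu\|p^\pm\|$. Therefore $\omega\pm\sigma\in\Sigma$, and $\omega\in\mathcal B_0$.

For the measure bound, let $\nu$ be within $\mu$ of $\Sigma$. Then $\|(3\mu+j\nu-A)^{-1}\|\ge1/(6\mu)$. By Plancherel's theorem and $\|e^{At}\|\le1$, the squared Frobenius norm of this resolvent has integral at most $\pi N/(3\mu)$ over $\nu\in\mathbb R$. The $\mu$-neighborhood of $\Sigma$ thus has measure at most $12\pi N\mu$.

A maximal $2\mu$-separated subset of $\Sigma$ consequently has at most $6\pi N$ points. Hence $\mathcal B_0$ is covered by at most $(6\pi N)^2$ intervals of length $4\mu$. ∎

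In the lossless limit, where $A$ has eigenvalues $j\omega_k$, the test reads $|\omega_k+\omega_l-2\omega|>4\mu$ for all $k,l$.

### 4.2 Dithered Frequency

In plug-and-play operation the network is unknown, so its exceptional frequencies cannot be avoided by design. The DGUs can instead make their common phase unpredictable.

Fix a nominal frequency $\omega_0$ and any $\Delta>0$. Put $T=\pi/\Delta$ and $t_k=kT$, and let

$$
\theta(0)=0,\qquad\dot\theta=\omega_0+\nu_k\quad\text{on }[t_k,t_{k+1}), \tag{15}
$$

where the $\nu_k$ are independent and uniform on $[-\Delta,\Delta]$. The sequence can be drawn in advance and stored in every DGU.

**Theorem 2.** *Consider any network satisfying Assumptions 1 and 2, driven by (15). Suppose that every load is admissible and that its node satisfies*

$$
C_i\ge\frac{20\pi\Lambda_i^2}{g_i\Delta}. \tag{16}
$$

*Let $x^*$ solve (4) at $\omega_0$, with node voltages $V_i^*$. Let $\Omega>0$ satisfy $\|(j\omega-A)^{-1}\|\le1/\Omega$ for $|\omega-\omega_0|\le\Delta$. Then, for every deterministic initial state and every $n\ge1$,*

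$$
\mathbb E\int_0^{nT}\sum_{\text{loads}}g_i\,|V_i-V_i^*e^{j\theta}|^2dt\le2\|x(0)-x^*\|^2+300\,n\Big(\frac{\Delta}{\Omega}\Big)^2\|x^*\|^2 . \tag{17}
$$

*Proof.* By (16), we may take $\mu=s/T$ in (11), with $s=1/20$. Put

$$
\rho=\frac{\Delta\|x^*\|}\Omega,\qquad v=\Pi(x-x^*e^{j\theta}),\qquad b_k^2=\int_{t_k}^{t_{k+1}}|v|_\gamma^2dt .
$$

The left side of (17) is $S=\sum_{k=0}^{n-1}\mathbb Eb_k^2$. By (11), $\int_{t_k}^{t_{k+1}}\|f(v,\theta)\|\,dt\le\sqrt s\,b_k$. All expectations below are finite because (3) is globally Lipschitz.

*Error system.* Define $\xi_{-1}=0$ and

$$
\xi_k=-j\nu_k\big(j(\omega_0+\nu_k)-A\big)^{-1}x^*,\qquad\|\xi_k\|\le\rho .
$$

Let $e=x-(x^*+\xi_k)e^{j\theta}$ on $[t_k,t_{k+1})$, and $e(0^-)=x(0)-x^*$. Between switching times, (3) and (4) give

$$
\dot e=Ae-\Pi^{\mathsf T}f(v,\theta),\qquad\frac d{dt}\|e\|^2\le-2w(v,\theta)+2\rho\|f\|. \tag{18}
$$

At $t_k$, the error jumps by $J_k=(\xi_{k-1}-\xi_k)e^{j\theta(t_k)}$, where $\|J_k\|\le2\rho$.

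*Prediction from the past.* Fix $k\ge1$. For $t\in[t_k,t_{k+1}]$, let $\hat e(t)=e^{A(t-t_{k-1})}e(t_{k-1}^-)$ and $\hat v=\Pi\hat e$. Before $t_{k+1}$, the error differs from $\hat e$ only through the jumps $J_{k-1},J_k$ and the load term. With $c_k=b_{k-1}+b_k$, we therefore have

$$
\|e-\hat e\|\le d_k,\qquad\|v-\hat v\|\le d_k,\qquad d_k:=5\rho+\sqrt s\,c_k, \tag{19}
$$

on $[t_k,t_{k+1})$.

The prediction $\hat e$ depends only on $\nu_0,\dots,\nu_{k-2}$. Conditionally on all $\nu_l$ with $l\ne k-1$, the phase $\theta(t)$ is uniform modulo $2\pi$, because $\nu_{k-1}T$ is uniform on $[-\pi,\pi]$. With (10), this gives

$$
\mathbb E\big[w(\hat v,\theta)-|\hat v|_\gamma^2\big]\ge0,\qquad\mathbb E\langle\hat e(t_{k+1}),J_{k+1}\rangle=0. \tag{20}
$$

*Energy balance.* From (11) and (19),

$$
w(v,\theta)-|v|_\gamma^2\ge w(\hat v,\theta)-|\hat v|_\gamma^2-4\sqrt\mu\,d_k|v|_\gamma-2\mu d_k^2 .
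$$

By (19) and (20), the jump at $t_{k+1}$ raises $\mathbb E\|e\|^2$ by at most $\mathbb E[4\rho d_k+4\rho^2]$. For $h_k=\mathbb E\|e(t_k)\|^2$, integration of (18) now yields

$$
\begin{aligned}
h_{k+1}-h_k&\le\mathbb E\big[-2b_k^2+8\sqrt s\,d_kb_k+4sd_k^2+2\rho\sqrt s\,b_k+4\rho d_k+4\rho^2\big]\\
&=\mathbb E\big[-2b_k^2+8sc_kb_k+4s^2c_k^2+\rho\sqrt s\,(42b_k+6c_k)+29\rho^2\big].
\end{aligned}
$$

Sum over $1\le k\le n-1$. The second and third terms contribute at most $(16s+16s^2)S=0.84S$. The fourth contributes at most

$$
54\rho\sqrt s\sum_{k=0}^{n-1}\mathbb Eb_k\le0.16S+228n\rho^2 .
$$

Since $h_n\ge0$, we obtain

$$
S\le h_1+2\mathbb Eb_0^2+257n\rho^2 .
$$

*First interval.* Let $\varepsilon=\|x(0)-x^*\|$ and $M=\varepsilon+3\rho+\sqrt s\,b_0$. Then $\|e(t_1)\|\le M$, and $\|v\|\le M$ on $[0,T)$. Hence $b_0\le\sqrt sM$ and $M\le(\varepsilon+3\rho)/(1-s)$. It follows that

$$
h_1+2\mathbb Eb_0^2\le\frac{1+2s}{(1-s)^2}(\varepsilon+3\rho)^2\le2\varepsilon^2+33\rho^2,
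$$

which proves (17). ∎

**Remark 3.** Condition (16) involves only the node itself and the agreed band $\Delta$. The network enters only the ripple term, through its stored energy and the margin $\Omega$. In the lossless limit, this margin is the distance from the band to the natural frequencies.

If (16) holds with equality and $\Lambda_i/g_i\le\kappa$, then $C_i\le20\kappa^2Tg_i$. By (17), the long-run root mean square of $\|v\|$ is then at most $78\kappa(\Delta/\Omega)\|x^*\|$. Relative to $\|x^*\|$, this tends to zero with $\Delta$, uniformly over networks of all sizes with, say, $\Omega\ge\omega_0/2$.

## 5. Examples

Two small networks show what cannot be improved in Theorem 1. In both, the load is $C^1$ near a voltage $r>0$, and $\alpha,\beta$ are given by (5) with $\phi=0$.

**Proposition 2.** *Suppose that $P'(r)<0$. For every capacitance $C$ at the load there is a network with one line such that, at every frequency $\omega$, some DGU reference produces an unstable equilibrium with load voltage $r$.*

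*Proof.* The reference $E=r+(R+j\omega L)(j\omega Cr+I_L(r))$ produces the equilibrium. The real *dq* Jacobian has trace $-P'(r)/(rC)-2R/L$. This does not depend on $\omega$, and it is positive for small $R/L$. ∎

**Proposition 3.** *Suppose that $0<\operatorname{Re}\alpha<|\beta|$, and put $W=(|\beta|^2-(\operatorname{Re}\alpha)^2)^{1/2}$. Fix $\omega_0>0$. For every sufficiently large capacitance $C$ at the load there is a network with $N=5$ such that:*

1. *for each $\omega$ with $|\omega-\omega_0|\le W/(8C)$, some DGU reference produces an unstable equilibrium with load voltage $r$;*
2. *$\|(j\omega-A)^{-1}\|\le2/\omega_0$ for $|\omega-\omega_0|\le\omega_0/4$.*

*Proof.* Put $\omega_*=\omega_0+\operatorname{Im}\alpha/(4C)$. Take two nodes of capacitance $C$, with the load at the first. Join each to one common DGU by the inductance $1/(9\omega_*^2C)$, and join them to each other by the inductance $1/(8\omega_*^2C)$.

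First set the resistances to zero. Then $A$ is real and skew-symmetric, with eigenvalues $0,\pm3j\omega_*,\pm5j\omega_*$. In each oscillatory mode, the energy is split equally between capacitors and inductors, and equally between the two nodes. The unit eigenvectors of these modes can thus be chosen with load coordinate $1/2$. The transfer gain from the DGU to the load node is close to $9/8$ near $\omega_*$, so a suitable reference gives the load voltage $r$.

Write $\omega=\omega_*+\sigma/C$ and $G=\Pi^{\mathsf T}\Pi$. On the *dq* error and its conjugate, the linearization is

$$
\begin{pmatrix}A-j\omega_*&0\\0&A+j\omega_*\end{pmatrix}
+\frac1C\begin{pmatrix}-j\sigma-\alpha G&-\beta G\\-\bar\beta G&j\sigma-\bar\alpha G\end{pmatrix}.
$$

The first matrix is skew-Hermitian and has the double eigenvalue $4j\omega_*$. The compression of the second matrix to this eigenspace is

$$
\begin{pmatrix}-j\sigma-\alpha/4&-\beta/4\\-\bar\beta/4&j\sigma-\bar\alpha/4\end{pmatrix},
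$$

with eigenvalues

$$
\lambda_\pm=\tfrac14\Big(-\operatorname{Re}\alpha\pm\sqrt{|\beta|^2-(\operatorname{Im}\alpha+4\sigma)^2}\Big).
$$

On the stated interval, $|\operatorname{Im}\alpha+4\sigma|=4C|\omega-\omega_0|\le W/2$. Thus $\lambda_+$ is bounded below by a positive constant, and $\lambda_-<0$. By first-order perturbation theory (Kato, 1966, Ch. II), the linearization has an eigenvalue $4j\omega_*+\lambda_+/C+O(C^{-2})$, uniformly on the interval. This proves the first claim for large $C$.

The second claim holds strictly for large $C$, by the list of eigenvalues of $A$. Both claims concern compact frequency intervals, so they persist for sufficiently small positive resistances. ∎

Now fix a load with capacitance $C$, and consider all networks with $N=5$ in which it is the only load. Call a frequency exceptional if, for some reference, there is no globally asymptotically stable equilibrium. The worst case over these networks is as follows.

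| Load | Exceptional frequencies | Reason |
|---|---|---|
| admissible and strictly monotone | none | (13) and LaSalle's principle |
| admissible, second inequality of (6) strictly reversed at some voltage | measure of exact order $1/C$ as $C\to\infty$ | Theorem 1, Proposition 3 |
| first inequality of (6) strictly reversed at some voltage | all | Proposition 2 |

The networks in Proposition 3 remain unstable at constant frequency however large $C$ is. They also have $\Omega\ge\omega_0/2$, so the small-ripple bound of Remark 3 applies to them once the frequency is dithered.

**Remark 4.** The capacitances involved are large. For the ZIP load with $Y_P=0.1$ S and $P_Q=19$ kvar simulated by Strehle et al. (2020), formula (7) with $V_{\min}=280$ V gives $\Lambda^2/g\approx1.6$ S. Even $\mu<\omega_0/2$ then requires about 10 mF at 50 Hz, and (16) requires much more. Their simulation has nanofarad capacitances, so its instability does not conflict with our results. We do not propose (16) as an economical sizing rule.

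## 6. Conclusion

The two passivity inequalities for static AC loads have different roles. The first states that active power increases with voltage. In its uniform form, and for Lipschitz loads fed by voltage sources, it gives global stability outside a frequency set of measure $O(1/C)$ for a given network size, however small the line losses are. The second is needed only to remove this exceptional set. A random frequency dither replaces it by a local capacitance condition, at the cost of a ripple and a mean-square conclusion.

It remains open how $K(N,\kappa)$ must grow with $N$. The boundary case $g=0$ of pure constant-power loads is also open, as is the extension to DGU controllers whose dynamics depend on the frequency reference.
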